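# Graph-induced Operator-valued Kernels Learn Fractional Laplacians for Gaussian Inputs and Rough Pairwise Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-induced operator-valued kernel predicts an output function from $p$ input functions through a Gaussian kernel whose metric is a diagonally perturbed graph Laplacian. When the graph is fitted together with the predictor, its edges are read as the interactions that drive the output. We determine which graph is obtained as the sample size $n$ grows with $p$ fixed. The objective is least squares with ridge $n^{-\theta}$, $0<\theta<1$, and no further penalty.

Suppose that the inputs are nondegenerate Gaussian and the outputs are bounded and mildly regular. Suppose also that the regression function is a sum, over the edges of a graph, of single-index functions of differences of inputs, all of the same finite smoothness. Under a slowly growing trace budget, the normalized learned matrix converges almost surely to the *square root* of a Laplacian supported exactly on the true edges. If the bandwidth is free and the input functions are i.i.d. with covariance eigenvalues asymptotically proportional to $j^{-a}$, the exponent becomes $a/(a+1)$. This is $2/3$ for Brownian inputs.

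In both cases the limiting graph is complete on every connected component, and undoing the power recovers the true edges. These results follow from limit theorems for metric learning with multi-index targets whose spectrum has a power-law tail. With free bandwidth, the same analysis gives the exact logarithmic asymptotics of the regularization error.

## 1 Introduction

In many-to-one functional regression, an output function $y$ is predicted from input functions $x_1,\dots,x_p$. One often also wants to know which pairs of inputs act together on the output. Saha & Balamurugan (2024) treat both tasks at once with the operator-valued kernel (OVK)
$$K(x,x')=e^{-\gamma (x-x')^\top (L+D)(x-x')}\,T .$$
Here $L$ is the Laplacian of a weighted graph on the inputs, $D$ is a nonnegative diagonal matrix and $T$ acts on output functions. They learn $L$ and $D$ with the predictor and interpret the edges of $L$. Their generalization analysis does not identify the learned graph, and it leaves the regularization error for functional inputs open.

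Consider three stations along a valley that record pressure curves. Let the output depend on the differences $x_1-x_2$ and $x_2-x_3$ through two threshold effects. One hopes that the learned graph tends to the path $1-2-3$. In the setting of this paper it tends to a triangle, and the false edge keeps a fixed share of the weight. Under a trace budget, however, the *square* of the learned matrix does tend to a Laplacian of the path.

The reason is that, with a small ridge, the kernel acts as a sharp low-pass filter. Its cutoff along $x_i-x_j$ is set by the effective resistance between $i$ and $j$ in the fitted graph. The objective thus becomes a sum of powers of the effective resistances of the true edges, and shortcuts lower these resistances cheaply. When no budget is imposed, the infinitely many principal components of the inputs impose one implicitly. Its form depends on the roughness of the input curves.

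**Contributions:** We study the joint ridge objective of the generalization analysis of Saha & Balamurugan (2024, Section 6), with or without a trace budget. The smoothness, Frobenius and minimax concave penalties of their algorithm are not included. Throughout, the inputs are Gaussian, the outputs are bounded and mildly regular, and the target is a multi-index function with a power-law spectral tail.

- Under a slowly growing trace budget, the rescaled objective has a convex limit. Over all positive semi-definite metrics, every minimizer that is local at the scale of the budget converges to the square root of a weighted gradient outer product (Theorem 5.3).
- With free bandwidth and a separable covariance with eigenvalue decay $j^{-a}$, global minimizers obey the same law, after whitening, with exponent $a/(a+1)$. The regularization error is asymptotic to an explicit constant times a power of $\log(1/\lambda)$ (Theorem 5.4).
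- For pairwise targets with equally rough edges, these limits also hold over graphs, provided that the inputs are independent in the free-bandwidth case. The limits are fractional Laplacians, and a matrix power of the learned graph recovers the true edges (Corollary 5.5).

## 2 Paper Organization

Section 3 reviews earlier work and Section 4 fixes notation. Section 5 gives the assumptions and main results, which are proved in Section 6. Section 7 works out the three-station example, and Section 8 concludes. Three supporting lemmas are proved in the Appendix.

## 3 Related Work

**Functional Regression**: OVKs for function-valued outputs were developed by Kadri et al. (2016). A fixed Gaussian kernel approximates finitely smooth functions only logarithmically (Smale & Zhou, 2003). In finite dimension, learning the bandwidth restores polynomial decay (Ying & Zhou, 2007). We use the classical Hermite diagonalization of the Gaussian kernel (Rasmussen & Williams, 2006, Section 4.3.1), which Shi et al. (2026) also apply on Hilbert spaces.

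**Kernel and Metric Learning**: The closest results concern a matrix learned inside a kernel. Fukumizu et al. (2009), Jordan et al. (2021) and Chen et al. (2023) show, under various assumptions, that its range or support finds the predictive subspace or variables. This does not determine edges, since all Laplacians of connected graphs have the same range. Li & Ruan (2025) study the landscape at a fixed ridge and construct multiple local minima. Huang et al. (2025) prove risk bounds and convergence of algorithms to critical points. To our knowledge, the vanishing-ridge limit of the whole matrix has not been identified before.

For linear models, a trace constraint is known to produce a matrix square root (Argyriou et al., 2008). Recursive feature machines set the metric to a power of the average gradient outer product by design (Radhakrishnan et al., 2024). In the linear case, that power corresponds to a spectral penalty (Radhakrishnan et al., 2025). Here the power is derived from the nonlinear objective.

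**Graph Learning**: Functional graphical models (Qiao et al., 2019) describe dependence among the inputs and do not involve the output. For Laplacian-constrained likelihoods, Ying et al. (2020) show that a large $\ell_1$ penalty yields a complete graph. Ghosh et al. (2008) minimize effective resistance under a weight budget. It is known that fractional powers of Laplacians are Laplacians of denser graphs (Benzi et al., 2020).

## 4 Notations

Let $H$ and $\mathcal Y$ be separable real Hilbert spaces, for example $L^2([0,1])$, and let $\mathcal X=H^p$. Spaces are complexified when needed. A $p\times p$ matrix acts on $\mathcal X$ by $(Mx)_i=\sum_jM_{ij}x_j$. The cone of positive semi-definite $p\times p$ matrices is $\mathcal P$, and $M^+$ is the pseudoinverse. The standard normal density in any dimension is $\varphi$, and Fourier transforms are unitary. Constants $c,C>0$ do not depend on $n$ or $\lambda$.

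We add a ground node $0$ with $x_0=0$. For a pair $e=\{i,j\}$ with $0\le j<i\le p$, let $b_e=\mathbf e_i-\mathbf e_j\in\mathbb R^p$, where $\mathbf e_0=0$. Every symmetric matrix is uniquely of the form $\sum_e w_eb_eb_e^\top$, and we call the numbers $w_e$ its *weights*. The cone $\mathcal G$ of matrices with nonnegative weights consists exactly of the matrices $\gamma(L+D)$. Edges to the ground node represent $D$.

## 5 Functional Regression with a Learned Graphical Structure

### 5.1 The Learning Problem

For $M\in\mathcal P$, put $k_M(x,x')=\exp(-\langle x-x',M(x-x')\rangle)$. Let $\mathcal H_M$ be the reproducing kernel Hilbert space of the OVK $k_MT$. Given i.i.d. samples $(x^{(i)},y^{(i)})$, fix $\theta\in(0,1)$, put $\lambda_n=n^{-\theta}$ and define
$$\hat J_n(M)=\min_{F\in\mathcal H_M}\ \frac1n\sum_{i=1}^n\|y^{(i)}-F(x^{(i)})\|^2+\lambda_n\|F\|_{\mathcal H_M}^2 .$$
The matrix $M$ is learned by minimizing $\hat J_n$ over a family $\mathcal M$, which is either $\mathcal G$ or $\mathcal P$.

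Let $\mu$ be the law of $x$ and $F^*(x)=\mathbb E[y\mid x]$. Unmarked norms of functions on $\mathcal X$ are $L^2(\mu)$ norms. If $S_M$ is the integral operator of $k_M$ on $L^2(\mu)$, the population objective is
$$J_\lambda(M)=\min_{F\in\mathcal H_M}\|F-F^*\|^2+\lambda\|F\|^2_{\mathcal H_M}=\big\langle F^*,\lambda(S_M\otimes T+\lambda)^{-1}F^*\big\rangle. \tag{1}$$
The regularization error is $\mathcal R^*(\lambda)=\inf_{M\in\mathcal M}J_\lambda(M)$.

### 5.2 Assumptions

**(A1)** The input is $x\sim N(0,\mathsf C)$ with $\mathsf C$ injective, and $\|y\|\le1$. The operator $T$ is injective with $0\preceq T\preceq I$, and $\mathbb E\|T^{-\epsilon_0}F^*(x)\|^2<\infty$ for some $\epsilon_0>0$.

The last condition is a weak regularity requirement on the mean output curves. It is automatic if $T=I$ or $\dim\mathcal Y<\infty$.

**(A2)** $F^*(x)=g(V^*x)$ for a linear map $V:\mathbb R^d\to\mathcal X$, normalized so that $V^*x\sim N(0,I_d)$. Put $\psi=g\sqrt\varphi$ and $\nu(d\omega)=\|\hat\psi(\omega)\|^2d\omega$. There are $s>0$ and a finite nonzero measure $m$ on the unit sphere such that, for every $Q\succ0$,
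$$\lim_{R\to\infty}R^s\,\nu\{\omega:\omega^\top Q\omega>R\}=\int(\omega^\top Q\omega)^s\,m(d\omega). \tag{2}$$

Thus $s$ is the smoothness of the target, and $m$ records the directions in which it is rough. The next assumption is needed only for free bandwidth.

**(A3)** $\mathsf C=\Sigma\otimes\mathsf C_0$, where $\Sigma\succ0$ is $p\times p$ and $\mathsf C_0$ has eigenvalues $c_j$ with $j^ac_j\to1$ for some $a>1$.

**Definition 5.1 (Pairwise target).** Let $E$ be a nonempty set of pairs in $\{0,\dots,p\}$. The target is *pairwise on $E$ with smoothness $s>0$* if
$$F^*(x)=\sum_{e=\{i,j\}\in E}g_e\big(\langle x_i-x_j,h_e\rangle\big)+F_0(x)$$
and the following hold.

1. Each $h_e\in H$ is scaled so that the argument of $g_e$ has variance one.
2. Each $g_e:\mathbb R\to\mathcal Y$ is bounded, and $R^{2s}\int_{|u|>R}\|(g_e\sqrt\varphi)^\wedge(u)\|^2du\to A_e\in(0,\infty)$.
3. $F_0$ is a bounded function of finitely many continuous linear functionals of $x$, with bounded derivatives up to some integer order larger than $s$.

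For example, let $g_e$ be a nonconstant bounded spline of degree $k\ge0$ with finitely many simple knots. Integrating by parts $k+1$ times gives condition 2 with $s=k+\frac12$. Step functions have $s=\frac12$ and clipped linear functions have $s=\frac32$.

### 5.3 The Limit Problem

Let $\Gamma(\omega)$ be the $p\times p$ Gram matrix of the components of $V\omega\in H^p$. It is the gradient outer product of the plane wave $x\mapsto e^{i\langle V\omega,x\rangle}$. For $N\in\mathcal P$, define
$$\Phi(N)=\int\big[\operatorname{tr}N^{-1}\Gamma(\omega)\big]^s\,m(d\omega),\qquad G(N)=\int\big[\operatorname{tr}N^{-1}\Gamma(\omega)\big]^{s-1}\,\Gamma(\omega)\,m(d\omega).$$
For singular $N$, the trace means $\operatorname{tr}N^+\Gamma$ if $\operatorname{ran}\Gamma\subset\operatorname{ran}N$, and $\infty$ otherwise. By monotone convergence, $\Phi(N)=\sup_{\delta>0}\Phi(N+\delta I)$. We use $G(N)$ only when $\Phi(N)<\infty$.

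**Lemma 5.1.** The function $\Phi$ is convex on $\mathcal P$. For $q\in(0,1]$ and $\Sigma\succ0$, it has a unique minimizer $N=N_{q,\Sigma}$ subject to $\operatorname{tr}[(\Sigma^{1/2}N\Sigma^{1/2})^q]\le1$. The constraint is tight, and
$$\Sigma^{1/2}N\Sigma^{1/2}=\Big(\Sigma^{1/2}G(N)\Sigma^{1/2}\big/\Phi(N)\Big)^{1/(1+q)}. \tag{3}$$

*Proof.* See Appendix A.1. $\square$

**Lemma 5.2.** Under (A1), a pairwise target satisfies (A2), with
$$\Phi(N)=\sum_{e\in E}A_e\|h_e\|^{2s}(b_e^\top N^{-1}b_e)^s,\qquad G(N)=\sum_{e\in E}A_e\|h_e\|^{2s}(b_e^\top N^{-1}b_e)^{s-1}\,b_eb_e^\top .$$

*Proof.* See Appendix A.2. $\square$

For $N\in\mathcal G$, the number $b_e^\top N^{-1}b_e$ is the effective resistance across $e$. The weights of $G(N)$ are positive on $E$ and zero elsewhere.

### 5.4 The Limit of the Learned Graph

**Theorem 5.3 (Trace budget).** Assume (A1), (A2) and $N_{1,I}\in\mathcal M$. Let $\tau_n\to\infty$ with $\tau_n=O(\log n)$; under (A3), $\tau_n=o(\log^an)$ is enough. Fix $\delta_0>0$. Let $\hat M_n$ belong to $\{M\in\mathcal M:\operatorname{tr}M\le\tau_n\}$ and minimize $\hat J_n$ over the points of this set within distance $\delta_0\tau_n$ of $\hat M_n$. Then, almost surely,
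$$\frac{\hat M_n}{\tau_n}\longrightarrow N_{1,I}=\frac{G^{1/2}}{\operatorname{tr}G^{1/2}},\qquad G=G(N_{1,I}).$$

The second theorem involves a constant $\kappa$. For $\sigma>0$, let $\rho\in(0,1)$ solve $\sigma=\rho/(2(1-\rho)^2)$, and put
$$\chi(\sigma)=-\log(1-\rho)+\frac{\rho^2\log(1/\rho)}{1-\rho^2},\qquad\chi(0)=0,\qquad \kappa=\int_0^\infty\chi(u^{-a})\,du .$$
We have $1-\rho=2/(1+\sqrt{1+8\sigma})$, and the second term of $\chi$ is at most $\rho/2$. Hence
$$\rho\le\chi(\sigma)\le\log(1+8\sigma), \tag{4}$$
and $0<\kappa<\infty$.

**Theorem 5.4 (Free bandwidth).** Assume (A1)–(A3) and $N:=N_{1/a,\Sigma}\in\mathcal M$. Almost surely, $\hat J_n$ has a minimizer over $\mathcal M$ for all large $n$, and any such minimizers satisfy
$$\frac{\hat M_n}{\log^a(1/\lambda_n)}\longrightarrow\Big(\frac{a}{(a+1)\kappa}\Big)^aN,\qquad N\propto\Sigma^{-1/2}\big(\Sigma^{1/2}G(N)\Sigma^{1/2}\big)^{\frac a{a+1}}\Sigma^{-1/2}.$$
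Moreover, as $\lambda\to0$,
$$\mathcal R^*(\lambda)\sim\Big(\frac{(a+1)^{a+1}\kappa^a}{4a^a}\Big)^s\,\Phi(N)\,\big(\log(1/\lambda)\big)^{-(a+1)s}. \tag{5}$$

The membership hypotheses are automatic for $\mathcal M=\mathcal P$. In that case the limit in Theorem 5.4 is a weighted geometric mean of $\Sigma^{-1}$ and $G(N)$. It therefore mixes the conditional dependence structure of the inputs with their effect on the output.

By (1), passing from $(\mathcal P,I)$ to $(\mathcal G,T)$ with any $0\preceq T\preceq I$ can only increase $\mathcal R^*$. So under (A1)–(A3), the bound $\mathcal R^*(\lambda)\le c'\lambda^\eta$ assumed by Saha & Balamurugan (2024) fails for every $\eta>0$, even if $T$ is also learned.

**Corollary 5.5 (The learned graph).** Assume (A1), let $F^*$ be pairwise on $E$, and let $\mathcal M=\mathcal G$. Consider either of two settings.

- $\hat M_n$ is as in Theorem 5.3. Put $\alpha=\frac12$ and $\Sigma_0=I$.
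- (A3) holds with diagonal $\Sigma$, and $\hat M_n$ minimizes $\hat J_n$ over $\mathcal G$. Put $\alpha=\frac a{a+1}$ and $\Sigma_0=\Sigma$.

There is a matrix $G\in\mathcal G$ with edge set exactly $E$ for which the following hold almost surely.

1. $\hat N_n=\hat M_n/\operatorname{tr}\hat M_n$ converges to a positive multiple of $\Sigma_0^{-1}(\Sigma_0G)^\alpha$.
2. In this limit, two inputs are joined by an edge of positive weight if and only if $E$ connects them by a path that avoids the ground node.
3. $\Sigma_0^{-1}(\Sigma_0\hat N_n)^{1/\alpha}$ converges to a positive multiple of $G$. Thresholding its weights at any sufficiently small fixed positive level returns $E$ for all large $n$.

In the first setting the corrected matrix is $\hat N_n^2$, which requires no knowledge of the covariance or of $s$.

*Proof.* Put $q=1/\alpha-1$ and $G=G(N_{q,\Sigma_0})$. By Lemma 5.2, $G$ has edge set $E$. By (3), $N_{q,\Sigma_0}$ is proportional to $\Sigma_0^{-1}(\Sigma_0G)^\alpha$. The matrix $\Sigma_0G$ is diagonalizable with nonnegative eigenvalues, so Bochner's subordination formula gives
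$$(\Sigma_0G)^\alpha=c_\alpha\int_0^\infty\big(I-e^{-t\Sigma_0G}\big)\,t^{-1-\alpha}\,dt,\qquad c_\alpha>0 .$$
Now $-\Sigma_0G$ generates a Markov chain that moves along $E$ and is killed at the ground node. Thus $e^{-t\Sigma_0G}$ has nonnegative entries and row sums at most one. For $i\neq j$, its $(i,j)$ entry is positive exactly when a path as in part 2 exists. This proves part 2 and shows that $N_{q,\Sigma_0}\in\mathcal G$. The theorems then give part 1, and continuity of matrix powers gives part 3. $\square$

## 6 Asymptotic Analysis

Write $\ell=\log(1/\lambda)$. Let $\sigma_j$ be the eigenvalues of the trace-class operator $B_M=\mathsf C^{1/2}M\mathsf C^{1/2}$, and put
$$\Lambda(M)=\sum_j\chi(\sigma_j).$$
By (4) and dominated convergence, $\Lambda$ is finite and continuous on $\mathcal P$.

### 6.1 Action of the Kernel on Plane Waves

Let $f_\xi(x)=e^{i\langle\xi,x\rangle}$ for $\xi\in\mathcal X$. Let $P=\lambda(S_M+\lambda)^{-1}$, so that $0\preceq P\preceq I$. The next lemma locates the cutoff of the filter: for large $M$, it lies near $\Lambda(M)+\frac14\langle\xi,M^{-1}\xi\rangle=\ell$.

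**Lemma 6.1.** Assume (A1). There is an absolute constant $C_0$ such that, for $M\succ0$, $\xi\in\mathcal X$ and $0<\epsilon\le\frac14$,
$$\langle f_\xi,Pf_\xi\rangle\le\exp\Big\{-\epsilon\Big[\ell-(1+C_0\epsilon)\Lambda(M)-\tfrac14\langle\xi,M^{-1}\xi\rangle\Big]\Big\}, \tag{6}$$
$$\langle f_\xi,(I-P)f_\xi\rangle\le\exp\Big\{-\epsilon\Big[(1-C_0\epsilon)\Lambda(M)+\tfrac{\Theta_M(\xi)}{4(1+\epsilon)}-\ell\Big]\Big\}, \tag{7}$$
where $\Theta_M(\xi)=\langle\mathsf C^{1/2}\xi,(B_M+\epsilon^{-1})^{-1}\mathsf C^{1/2}\xi\rangle$.

*Proof.* **One coordinate.** Let $S$ be the operator on $L^2(\mathbb R,\varphi)$ with kernel $e^{-\sigma(z-z')^2}$. Put $r=\sqrt{1+8\sigma}=\frac{1+\rho}{1-\rho}$ and $\beta=\log(1/\rho)$. The functions
$$\phi_k(z)=r^{1/4}e^{-(r-1)z^2/4}\,\mathrm{He}_k(\sqrt r z)/\sqrt{k!},\qquad k\ge0,$$
form an orthonormal basis, and $S\phi_k=(1-\rho)\rho^k\phi_k$. For $-1<u<1$ and $z_\pm=(z\pm z')/\sqrt2$, Mehler's formula reads
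$$\varphi(z)\varphi(z')\sum_ku^k\phi_k(z)\phi_k(z')=\frac{\sqrt r}{2\pi\sqrt{1-u^2}}\exp\Big(-\frac{z_+^2}{2v_+}-\frac{z_-^2}{2v_-}\Big),\qquad v_\pm=\frac{(1-\rho)(1\pm u)}{1\mp\rho u}.$$
Let $f(z)=e^{i\omega z}$. Integrating against $e^{i\omega(z-z')}$ gives
$$\sum_ku^k|\langle f,\phi_k\rangle|^2=\Big(\frac{1-\rho^2}{1-\rho^2u^2}\Big)^{1/2}\exp\Big(-\omega^2\,\frac{(1-\rho)(1-u)}{1+\rho u}\Big).$$
The right side is analytic on $|u|<1/\rho$, so the identity holds on that disc. Take $u=\rho^{-t}$ with $|t|\le\frac14$. Then $\log\langle f,S^{-t}f\rangle=\mathfrak a(t)+\omega^2\mathfrak b(t)$, where
$$\mathfrak a(t)=-t\log(1-\rho)+\tfrac12\log\frac{1-\rho^2}{1-\rho^{2-2t}},$$
$$\mathfrak b(t)=\frac{(1-\rho)(\rho^{-t}-1)}{1+\rho^{1-t}}=\frac{2\sinh(\beta/2)\sinh(t\beta/2)}{\cosh((1-t)\beta/2)}.$$

We have $\mathfrak a(0)=0$ and $\mathfrak a'(0)=\chi(\sigma)$. Also $\mathfrak a''(t)=\beta^2/(2\sinh^2((1-t)\beta))\le2C_0e^{-\beta}$ for an absolute constant $C_0$. By (4),
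$$\mathfrak a(t)\le(t+C_0t^2)\chi(\sigma). \tag{8}$$
Convexity of $\sinh$ on $[0,\infty)$ gives
$$\mathfrak b(\epsilon)\le2\epsilon\sinh^2(\beta/2)=\frac\epsilon{4\sigma}. \tag{9}$$
Finally, $1-\rho^\epsilon\ge\epsilon(1-\rho)$ and $(r+1)^2\le(1+\epsilon)(r^2+\epsilon^{-1})$. Hence
$$-\mathfrak b(-\epsilon)\ge\frac\epsilon2(1-\rho)^2=\frac{2\epsilon}{(r+1)^2}\ge\frac{\epsilon}{4(1+\epsilon)(\sigma+\epsilon^{-1})}. \tag{10}$$

**All coordinates.** Let $(\zeta_j)$ be an orthonormal eigenbasis of $B_M$. Write $x=\sum_jz_j\mathsf C^{1/2}\zeta_j$ with i.i.d. standard normal $z_j$. With $\omega_j=\langle\mathsf C^{1/2}\xi,\zeta_j\rangle$,
$$k_M(x,x')=\prod_je^{-\sigma_j(z_j-z_j')^2},\qquad f_\xi(x)=\prod_je^{i\omega_jz_j}.$$
Truncate both products after finitely many factors. The moments $\langle f,S^{-t}f\rangle$ then factorize over coordinates. Apply the scalar inequalities $\frac\lambda{\lambda+v}\le(\lambda/v)^\epsilon$ and $\frac v{\lambda+v}\le(v/\lambda)^\epsilon$, followed by (8)–(10).

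The truncated kernels converge in $L^2(\mu\otimes\mu)$, and the truncated waves converge in $L^2(\mu)$. The bounds therefore pass to the limit. This gives (7), and it gives (6) with $\sum_j\omega_j^2/\sigma_j$ in place of $\langle\xi,M^{-1}\xi\rangle$. The vectors $\sigma_j^{-1/2}M^{1/2}\mathsf C^{1/2}\zeta_j$ are orthonormal, so Bessel's inequality bounds this sum by $\|M^{-1/2}\xi\|^2$. $\square$

### 6.2 Estimating Regularization Error

The following result has the form of a Γ-limit (Braides, 2002).

**Proposition 6.2.** Assume (A1) and (A2). Along any sequence, let $\lambda\to0$ and $\tau\to\infty$ with $\log\tau=O(\log\ell)$. Let $M\in\mathcal P$ satisfy $M/\tau\to N$ and $\Lambda(M)/\ell\to\Lambda_\infty<\infty$. Then
$$\liminf\,(\tau\ell)^sJ_\lambda(M)\ge\frac{\Phi(N)}{4^s(1-\Lambda_\infty)^s},$$
where the right side is $\infty$ if $\Lambda_\infty\ge1$. If $N\succ0$, then $(\tau\ell)^sJ_\lambda(M)$ converges to the right side.

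*Proof.* Call a quantity *negligible* if it is $O(e^{-c\ell^{1/3}})$. Such a quantity is smaller than every power of $(\tau\ell)^{-1}$.

**Step 1: reductions.** Let $J^I$ denote (1) with $T=I$, and put $\lambda'=\lambda e^{\sqrt\ell}$. Splitting the spectrum of $T$ at $e^{-\sqrt\ell}$ gives
$$J^I_\lambda(M)\le J_\lambda(M)\le J^I_{\lambda'}(M)+e^{-2\epsilon_0\sqrt\ell}\,\mathbb E\|T^{-\epsilon_0}F^*(x)\|^2 .$$
Since $\log(1/\lambda')\sim\ell$, we may take $T=I$. Then $J_\lambda(M)=\|P^{1/2}F^*\|^2$, where $P$ acts as $P\otimes I$. By continuity of $J_\lambda$ and $\Lambda$, we may also perturb each $M$ so that $M\succ0$.

**Step 2: decomposition into plane waves.** We approximate $\varphi^{-1/2}$ from below by a trigonometric polynomial. Put $k=\lceil\ell^{1/3}\rceil$ and $\eta=e^{-k}$. For $t\in\mathbb R^d$, let
$$u=\frac{|t|^2}4,\qquad\tilde u=\sum_{i=1}^d\frac{\sin^2(\eta t_i)}{4\eta^2},\qquad w=(2\pi)^{d/4}\sum_{j=0}^k\frac{\tilde u^j}{j!}.$$
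The frequencies of $w$ have norm at most $2\eta k\le1$. The absolute values of its coefficients sum to $e^{O(k^2)}=e^{o(\ell)}$. Since $0\le\tilde u\le u$, we have $0\le w\sqrt\varphi\le1$, and
$$1-w\sqrt\varphi\le(u-\tilde u)+e^{-u}\sum_{j>k}\frac{u^j}{j!}\le\frac{\eta^2|t|^4}{12}+\Big(\frac23\Big)^ke^{u/2}.$$
So $\varepsilon=\|1-w\sqrt\varphi\|_{L^2(\varphi)}$ is negligible. As $\|g\|\le1$, also $\|(1-w\sqrt\varphi)\psi\|_{L^2(dt)}\le\varepsilon$.

Let $\Omega\subset\mathbb R^d$ lie in a ball of radius $\ell^{O(1)}$. Let $\psi_\Omega$ have Fourier transform $1_\Omega\hat\psi$, and put $F_\Omega(x)=(w\psi_\Omega)(V^*x)$. Multiplication by $\sqrt\varphi$ is an isometry from $L^2(\varphi)$ to $L^2(dt)$. It sends $g$ to $\psi$ and $w\psi_\Omega$ to $w\sqrt\varphi\,\psi_\Omega$. Plancherel's theorem therefore gives
$$\|F_\Omega\|\le\nu(\Omega)^{1/2},\qquad\|F^*-F_\Omega\|\le\nu(\Omega^c)^{1/2}+\varepsilon,\qquad|\langle F^*,F_\Omega\rangle|\ge\nu(\Omega)-\varepsilon. \tag{11}$$
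By Cauchy–Schwarz, $\int_\Omega\|\hat\psi\|\le\ell^{O(1)}$. Thus $F_\Omega=\int f_{V\omega}\,\pi(d\omega)$ for a $\mathcal Y$-valued measure $\pi$ of total variation $e^{o(\ell)}$, supported within distance one of $\Omega$. For every bounded operator $A$ on $L^2(\mu)$, it follows that
$$\|AF_\Omega\|\le e^{o(\ell)}\sup_{\operatorname{dist}(\omega,\Omega)\le1}\|Af_{V\omega}\|. \tag{12}$$
For $N'\succ0$, write $|\omega|^2_{N'}=\langle V\omega,N'^{-1}V\omega\rangle=\operatorname{tr}N'^{-1}\Gamma(\omega)$. This is a positive definite quadratic form, so (2) applies to it.

**Step 3: upper bound.** Let $N\succ0$ and $0<r<1-\Lambda_\infty$. Take $\Omega=\{|\omega|_N^2\le4r\tau\ell\}$, and choose $\epsilon$ with $(1+C_0\epsilon)\Lambda_\infty+r<1$. Within distance one of $\Omega$,
$$\tfrac14\langle V\omega,M^{-1}V\omega\rangle\le(r+o(1))\ell .$$
By (6) and (12), $\|P^{1/2}F_\Omega\|\le e^{-c\ell}$ eventually. By (11),
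$$J_\lambda(M)^{1/2}\le\nu(\Omega^c)^{1/2}+\varepsilon+e^{-c\ell}.$$
Now (2) gives $\limsup(\tau\ell)^sJ_\lambda(M)\le\Phi(N)/(4r)^s$. Let $r\uparrow1-\Lambda_\infty$.

**Step 4: lower bound.** Let $N'=N+\delta I$ with $\delta>0$, and let $r>\max(1-\Lambda_\infty,0)$. Take $\Omega=\{4r\tau\ell<|\omega|^2_{N'}\le\tau\ell^2\}$. By (2),
$$(\tau\ell)^s\nu(\Omega)\to\Phi(N')/(4r)^s>0 .$$
Choose $\epsilon$ with $(1-C_0\epsilon)\Lambda_\infty+r/(1+\epsilon)>1$. Eventually $M\preceq\tau N'$. With $Z=N'^{1/2}\mathsf CN'^{1/2}$ and $\xi'=N'^{-1/2}\xi$, this gives
$$\tau\,\Theta_M(\xi)\ge\tau\,\Theta_{\tau N'}(\xi)=\big\langle\xi',Z\big(Z+(\epsilon\tau)^{-1}\big)^{-1}\xi'\big\rangle\longrightarrow\|\xi'\|^2,$$
because $Z$ is injective. For $\xi=V\omega$ these are quadratic forms on $\mathbb R^d$. Hence $\tau\Theta_M(V\omega)\ge(1-o(1))|\omega|^2_{N'}$ uniformly in $\omega$.

Within distance one of $\Omega$ we therefore have $\Theta_M(V\omega)\ge(4r-o(1))\ell$. By (7) and (12), $\|(I-P)F_\Omega\|\le e^{-c\ell}$ eventually. Using (11),
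$$\nu(\Omega)-\varepsilon\le|\langle F^*,PF_\Omega\rangle|+|\langle F^*,(I-P)F_\Omega\rangle|\le J_\lambda(M)^{1/2}\nu(\Omega)^{1/2}+e^{-c\ell}.$$
Thus $\liminf(\tau\ell)^sJ_\lambda(M)\ge\Phi(N')/(4r)^s$. Let $r\downarrow\max(1-\Lambda_\infty,0)$ and then $\delta\downarrow0$. $\square$

### 6.3 Estimating Sample Error

Put $Z_n=\frac1n\sum_i\|y^{(i)}\|^2-\|F^*\|^2$. This quantity does not depend on $M$.

**Lemma 6.3.** Under (A1), almost surely,
$$\sup_{M\in\mathcal P,\ \|M\|\le n}\big|\hat J_n(M)-Z_n-J_{\lambda_n}(M)\big|=O\Big(\sqrt{n^{\theta-1}\log n}\Big).$$
If (A3) also holds, then almost surely $\liminf_n\inf_{M\in\mathcal P,\,\|M\|>n}(\hat J_n(M)-Z_n)\ge\|F^*\|^2$.

*Proof.* See Appendix A.3. $\square$

The error is smaller than every power of $1/\log n$. So, on one event of probability one, Proposition 6.2 also holds for $\hat J_n-Z_n$. We work on this event below.

### 6.4 Convergence of the Learned Matrix

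*Proof of Theorem 5.3.* Let $\mathsf c_j$ be the eigenvalues of $\mathsf C$. If $\operatorname{tr}M\le\tau_n$, then (4) gives $\Lambda(M)\le\sum_j\log(1+8\tau_n\mathsf c_j)$. This is $o(\tau_n)$ by dominated convergence, and it is $O(\tau_n^{1/a})$ under (A3). In both cases Proposition 6.2 applies with $\Lambda_\infty=0$.

Let $N$ be a limit point of $\hat M_n/\tau_n$ in the compact convex set $\mathcal K=\{N\in\mathcal M:\operatorname{tr}N\le1\}$. Let $N''\in\mathcal K$ be positive definite. Put $N'=(1-u)N+uN''$, with $u\in(0,1)$ so small that $\|N'-N\|<\delta_0$.

Along the subsequence, $\hat J_n(\hat M_n)\le\hat J_n(\tau_nN')$ eventually. Proposition 6.2 gives $\Phi(N)\le\Phi(N')<\infty$, and convexity then gives $\Phi(N)\le\Phi(N'')$. Take $N''=(N_{1,I}+\delta I)/(1+p\delta)$ and let $\delta\downarrow0$. We get $\Phi(N)\le\Phi(N_{1,I})$, so $N=N_{1,I}$ by Lemma 5.1. The formula for $N_{1,I}$ follows from (3). $\square$

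*Proof of Theorem 5.4.* We first exclude large matrices. A Gaussian integral gives
$$\|S_M\|^2\le\mathbb E\,k_M(x,x')^2=\prod_j(1+8\sigma_j)^{-1/2}.$$
Under (A3), at least $c\|M\|^{1/a}-1$ of the $\sigma_j$ are at least one. Hence there is $C_1$ such that, for large $\ell$, $\|M\|\ge C_1\ell^a$ implies $\|S_M\|\le\lambda$. For these matrices,
$$J_\lambda(M)\ge\|F^*\|^2/2>0. \tag{13}$$

Now take $\tau=\ell^a$ and suppose that $M/\tau\to N'$. The $\sigma_j$ are the products of the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$ with the $c_j$. If $v_\ell\to v\ge0$, then (4) and dominated convergence give
$$\frac1\ell\sum_j\chi(\ell^av_\ell c_j)=\int_0^\infty\chi\big(\ell^av_\ell c_{\lceil\ell u\rceil}\big)\,du\longrightarrow\int_0^\infty\chi(vu^{-a})\,du=\kappa v^{1/a}.$$
So Proposition 6.2 applies with $\Lambda_\infty=\kappa\operatorname{tr}[(\Sigma^{1/2}N'\Sigma^{1/2})^{1/a}]$. Denote its right side by $\Psi(N')$.

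If $\Psi(N')<\infty$, then $0<\Lambda_\infty<1$. Write $N'=(\Lambda_\infty/\kappa)^aN_0$, so that $\operatorname{tr}[(\Sigma^{1/2}N_0\Sigma^{1/2})^{1/a}]=1$. Then
$$\Psi(N')=\Phi(N_0)\Big(\frac{\kappa^a}{4\Lambda_\infty^a(1-\Lambda_\infty)}\Big)^s .$$
The two factors are uniquely minimized by $N_0=N_{1/a,\Sigma}$ and $\Lambda_\infty=a/(a+1)$. Let $N^\star$ be the resulting minimizer of $\Psi$.

The matrices $N^\star+\delta I$ are positive definite and lie in $\mathcal M$, and $\Psi(N^\star+\delta I)\to\Psi(N^\star)$ as $\delta\downarrow0$. Therefore
$$\limsup_n\ \ell^{(a+1)s}\inf_{\mathcal M}(\hat J_n-Z_n)\le\Psi(N^\star).$$
By (13) and Lemma 6.3, for large $n$ this infimum is attained, and all minimizers satisfy $\|M\|\le C_1\ell^a$. By Proposition 6.2, every limit point $N'$ of $\hat M_n/\ell^a$ has $\Psi(N')\le\Psi(N^\star)$. Hence $N'=N^\star$, and (3) gives the stated form.

The same argument for $J_\lambda$, along any sequence $\lambda\to0$, gives $\ell^{(a+1)s}\mathcal R^*(\lambda)\to\Psi(N^\star)$. This is (5). $\square$

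## 7 An Example

Let $x_1,x_2,x_3$ be independent Brownian motions on $[0,1]$, so that $a=2$ and $\Sigma\propto I$. Let $E=\{\{1,2\},\{2,3\}\}$, with the same step function and the same $h_e$ on both edges. By symmetry and uniqueness, $G$ is proportional to the Laplacian $L$ of the unweighted path.

The nonzero eigenvalues of $L$ are $1$ and $3$, with eigenvectors $(1,0,-1)$ and $(1,-2,1)$. So $L^\alpha$ has weights $w_{12}=w_{23}=3^{\alpha-1}$ and $w_{13}=(1-3^{\alpha-1})/2$.

| Matrix | Limit, up to scale | $w_{13}/w_{12}$ |
|---|---|---|
| Learned under a trace budget | $L^{1/2}$ | $(3^{1/2}-1)/2\approx0.37$ |
| Learned with free bandwidth | $L^{2/3}$ | $(3^{1/3}-1)/2\approx0.22$ |
| Either one raised to the power $1/\alpha$ | $L$ | $0$ |

Thresholding the uncorrected graph is not a general remedy. Add two further inputs, joined only to each other by a true edge of amplitude $A_e$. The limit is block diagonal, and the share of the budget given to the new block tends to zero with $A_e$. For small $A_e$, the false edge $\{1,3\}$ therefore outweighs a true edge.

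## 8 Conclusion

For Gaussian inputs and equally rough pairwise targets, in the two settings of Corollary 5.5, a graph-induced OVK learns a fractional power of a Laplacian of the true interaction graph. The exponent is $1/2$ under a slowly growing trace budget. With free bandwidth it is $a/(a+1)$, so it is set by the roughness of the input curves. The edges should be read after this power is undone.

The results have several limits. They are asymptotic with $p$ fixed and give no rate for the graph. The relevant scale is $\log n$, so convergence may be slow. Interactions smoother than the roughest ones do not appear in the limit. Theorem 5.3 does not exclude stationary points at scales much smaller than the budget. Non-Gaussian inputs, infinitely smooth targets and additional graph penalties are not covered.

## A Appendix

### A.1 Proof of Lemma 5.1

**Convexity.** For $N\succ0$ and $v\ne0$, the function $1/(v^\top N^{-1}v)=\min_{u^\top v=1}u^\top Nu$ is positive and concave in $N$. So $v^\top N^{-1}v$ is log-convex. Sums and positive powers preserve log-convexity, so $\Phi$ is convex on positive definite matrices. As $\Phi=\sup_\delta\Phi(\cdot+\delta I)$, it is convex and lower semicontinuous on $\mathcal P$.

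**Existence and range.** The substitution $(N,\Gamma)\mapsto(\Sigma^{1/2}N\Sigma^{1/2},\Sigma^{1/2}\Gamma\Sigma^{1/2})$ preserves $\operatorname{tr}N^{-1}\Gamma$, so we may take $\Sigma=I$. A minimizer $N$ exists by compactness. The constraint is tight because $\Phi$ is positive and homogeneous of degree $-s$.

Let $U$ be the range of $\int\Gamma\,dm$, with orthogonal projection $\Pi$. Then $\operatorname{ran}\Gamma\subset U$ for $m$-almost every $\omega$. Finiteness of $\Phi(N)$ forces $U\subset\operatorname{ran}N$. The matrix $N_U=(\Pi N^+\Pi)^+$ has range $U$ and satisfies $\Phi(N_U)=\Phi(N)$. Also $N_U\preceq N$, since
$$v^\top N_Uv=\sup_{u\in U}\big(2u^\top v-u^\top N^+u\big)\le\sup_{u\in\operatorname{ran}N}\big(2u^\top v-u^\top N^+u\big)=v^\top Nv .$$
If $N_U\neq N$, eigenvalue monotonicity gives $\operatorname{tr}N_U^q<1$, which contradicts tightness. So every minimizer has range $U$, and we restrict all matrices to $U$.

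**Stationarity.** The Lagrange condition is $N^{-1}G(N)N^{-1}=cN^{q-1}$. Multiplying by $N$ and taking traces gives $c=\Phi(N)$. This is (3).

**Uniqueness.** Let $N_0$ and $N_1$ be minimizers. If $s\ge1$, use the variable $N^{-1}$. The objective is convex in it and $\operatorname{tr}N^q$ is strictly convex. The midpoint of two distinct minimizers would be a minimizer with slack, which is impossible.

If $s<1$, we use a contraction argument like the one for Lewis weights (Cohen & Peng, 2015). Let $r\ge1$ be the least number with $r^{-1}N_0\preceq N_1\preceq rN_0$. Then $G(N_0)$ and $G(N_1)$ are comparable within the factor $r^{1-s}$. By (3) and operator monotonicity of $t^{1/(1+q)}$, the matrices $N_0$ and $N_1$ are comparable within the factor $r^{(1-s)/(1+q)}$. Hence $r=1$. $\square$

### A.2 Proof of Lemma 5.2

Choose $V$ so that its range contains every $b_e\otimes h_e$ and every index vector of $F_0$. Then $b_e\otimes h_e=Vu_e$ for pairwise non-parallel unit vectors $u_e\in\mathbb R^d$. We have $\psi=\psi_0+\sum_e\psi_e$, where $\psi_e(t)=g_e(u_e^\top t)\sqrt{\varphi(t)}$ and $\psi_0$ comes from $F_0$.

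Fix $Q\succ0$ and let $\Omega_R=\{\omega^\top Q\omega>R\}$. The function $\psi_0$ lies in a Sobolev space of order larger than $s$, so $\int_{\Omega_R}\|\hat\psi_0\|^2=o(R^{-s})$.

The density $\|\hat\psi_e(\omega)\|^2$ is the product of $\|(g_e\sqrt\varphi)^\wedge(u_e^\top\omega)\|^2$ and a Gaussian probability density on $u_e^\perp$. Its mass outside the tube of radius $R^{1/4}$ around $\mathbb Ru_e$ is therefore $O(e^{-c\sqrt R})$. For large $R$, these tubes are disjoint inside $\Omega_R$.

Within the tube of $e$, membership in $\Omega_R$ means $(u_e^\top\omega)^2\,u_e^\top Qu_e>(1+o(1))R$, uniformly. Condition 2 of Definition 5.1 and the triangle inequality in $L^2$ now give
$$R^s\nu(\Omega_R)\to\sum_eA_e(u_e^\top Qu_e)^s .$$
So (2) holds with $m=\sum_eA_e\delta_{u_e}$. Finally, $\Gamma(u_e)=\|h_e\|^2b_eb_e^\top$. $\square$

### A.3 Proof of Lemma 6.3

We use two inequalities for the mean $\bar X$ of $n$ i.i.d. centered variables.

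- If the variables lie in a Hilbert space and $\|X\|\le2$, then $\mathbb P(\|\bar X\|\ge t)\le2e^{-nt^2/8}$ (Pinelis, 1994).
- If they are self-adjoint Hilbert–Schmidt operators with $\|X\|\le U$, $\|\mathbb EX^2\|\le v$ and $\operatorname{tr}\mathbb EX^2\le d_0v$, then $\mathbb P(\|\bar X\|\ge t)\le C(d_0+1)e^{-cnt^2/(v+Ut)}$ with absolute constants (Tropp, 2015, Chapter 7; Minsker, 2017).

**A fixed matrix.** Write $\lambda=\lambda_n$ and $\varepsilon_n=C_2\sqrt{\log n/(n\lambda)}$. Let $\phi(x)=k_M(x,\cdot)$, a unit vector in the scalar kernel space, and let $R=\mathbb E\,\phi\otimes\phi$.

Apply the first inequality to the centered version of $y\otimes\phi(x)$, with $t=\varepsilon_n\sqrt\lambda$. Apply the second to
$$X=(R+\lambda)^{-1/2}(\phi\otimes\phi-R)(R+\lambda)^{-1/2},$$
with $U=v=d_0=1/\lambda$ and $t=\varepsilon_n$. For any prescribed $k$, taking $C_2$ large makes both failure probabilities $O(n^{-k})$.

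Since $T\preceq I$, each $F\in\mathcal H_M$ equals $W\phi$ for an operator $W$ with $\|W\|_{\rm HS}\le\|F\|_{\mathcal H_M}$. Put $Q(F)=\|F\|^2+\lambda\|F\|^2_{\mathcal H_M}$. Outside the failure events, for all $F\in\mathcal H_M$,
$$\Big|\frac1n\sum_i\|F(x^{(i)})\|^2-\|F\|^2\Big|\le\varepsilon_nQ(F),\qquad\Big|\frac1n\sum_i\langle y^{(i)},F(x^{(i)})\rangle-\langle F^*,F\rangle\Big|\le\varepsilon_n\sqrt{Q(F)} .$$
Comparison with $F=0$ shows that the population and empirical minimizers both have $Q(F)\le8$ once $\varepsilon_n\le\frac12$. Hence $|\hat J_n(M)-Z_n-J_\lambda(M)|\le C\varepsilon_n$.

**Uniformity.** We have $|k_M(x,x')-k_{M'}(x,x')|\le\|M-M'\|\,\|x-x'\|^2$. By Gaussian concentration, $\max_{i\le n}\|x^{(i)}\|^2=O(\log n)$ almost surely. The resolvent identity, applied to (1) and its empirical analogue, shows that $J_\lambda$ and $\hat J_n$ are $O(n^2)$-Lipschitz in $M$.

The set $\{M\in\mathcal P:\|M\|\le n\}$ has an $n^{-3}$-net of size $n^{O(p^2)}$. A union bound over this net and the Borel–Cantelli lemma prove the first claim.

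**Large matrices.** Assume (A3) and let $i\neq j$. Project $x^{(i)}-x^{(j)}$ onto the first $p+15$ eigenfunctions of $\mathsf C_0$. For all $M\in\mathcal P$, this gives
$$\langle x^{(i)}-x^{(j)},M(x^{(i)}-x^{(j)})\rangle\ge c\|M\|\,\lambda_{\min}(\Xi\Xi^\top),$$
where $\Xi$ is a standard Gaussian $p\times(p+15)$ matrix. Each diagonal entry of $(\Xi\Xi^\top)^{-1}$ is the reciprocal of a chi-squared variable with 16 degrees of freedom. Hence $\mathbb P(\lambda_{\min}(\Xi\Xi^\top)\le n^{-1/2})=O(n^{-4})$.

Take a union bound over pairs and apply the Borel–Cantelli lemma. Almost surely, for large $n$ and all $\|M\|>n$, the off-diagonal entries of the Gram matrix of $k_M$ are at most $e^{-c\sqrt n}$. Its norm is then at most $2$, so
$$\hat J_n(M)\ge\frac{n\lambda}{n\lambda+2}\cdot\frac1n\sum_i\|y^{(i)}\|^2 .$$
Since $n\lambda\to\infty$, the second claim follows. $\square$
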